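# Tight Dimension Dependence of Coleman–Li Second-Order Stationarity for Nonlinear Optimisation with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine scaling method SOBASIP (Pei et al. 2026) tests second-order stationarity with the Coleman–Li scaled gradient and Hessian. This scaling switches with the sign of each partial derivative. We ask what the switch costs as the number $n$ of variables grows, and give matching upper and lower bounds on the unit cube in three oracle models. With exact gradients and Hessians and large $n$, an $\epsilon$-approximate second-order stationary point costs $\log_2\log_2 n+\Theta(\epsilon^{-3/2})$ evaluations, so no dimension-free bound exists. With inexact gradients, the largest tolerable error is $\Theta(\min\{\epsilon,\epsilon^{5/6}n^{-1/3}\})$. With sampled derivatives of noise level $\sigma$ and large $n$, the sample complexity is $\Theta(\sigma^2n^{2/3}\epsilon^{-5/3})$, whereas the unconstrained problem needs only logarithmic factors in $n$. The lower bounds hold for all randomised algorithms.

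## 1. Introduction

We consider the problem

$$
\underset{x\in\mathbf R^n}{\text{minimise}}\ f(x)\qquad\text{subject to}\qquad l\le x\le u, \tag{1}
$$

where $f$ is smooth and possibly nonconvex, and some bounds may be infinite. The feasible set is written $\mathcal F$.

For unconstrained problems, the cost of second-order stationarity hardly depends on the dimension. Cubic regularisation needs $O(\epsilon^{-3/2})$ evaluations [17], which is optimal [6]. Gradient errors of order $\epsilon$ can be tolerated [21]. With sampled derivatives, $O(\epsilon^{-3})$ samples suffice up to logarithmic factors [2]. A factor $\log n$ is known to be necessary for finding an extreme eigenvector from matrix–vector products [20], but that obstacle disappears when the Hessian is given.

Under constraints, several notions of approximate stationarity are in use. The methods in [4, 9, 10, 18, 23] obtain the exponent $3/2$ for conditions scaled by the distance to the boundary. Some of these bounds contain $n$, for example $\tilde O(n\epsilon^{-1/2}+\epsilon^{-3/2})$ in [18], but they are upper bounds for particular methods. Curvature on the null space of the active constraints is treated in [14, 15]. In all these works, the position of the point determines which directions enter the curvature test.

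The scaling of Coleman and Li [7, 8] also uses the gradient. A variable near a bound is scaled down if its partial derivative has one sign, and keeps its full weight if it has the other. The local behaviour of this scaling at degenerate solutions led to the modifications in [11, 13]. Recently, Pei, Lin, Louzeiro and Zhu [19] combined it with the homogeneous method of [24] and used it to define approximate second-order stationarity. They report $O(\epsilon^{-3/2})$ iterations, assuming that the iterates stay in a compact subset of the interior. Their constant depends on the distance from that subset to the boundary, so it does not show the role of $n$.

This suggests a question about the definition itself: **how does the cost of finding a Coleman–Li second-order point depend on the number of variables, whatever method is used?** We know of no earlier work on this question.

Our answers, for normalised problems on $[0,1]^n$ and small $\epsilon$, are the following.

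- **Exact derivatives.** For $n\ge\epsilon^{-18}$, the optimal number of evaluations is $\log_2\log_2n+\Theta(\epsilon^{-3/2})$, with coefficient exactly one on the first term (Theorems 1 and 2). The lower bound holds even if derivatives of every order are returned.
- **Inexact gradients.** The problem is solvable when the gradient error is below a constant multiple of
$$\eta_*:=\min\{\epsilon,\ \epsilon^{5/6}n^{-1/3}\},$$
and unsolvable above another constant multiple (Theorem 3).
- **Sampled derivatives.** For $n\ge\epsilon^{-3}$, the optimal number of samples is $\Theta(\sigma^2n^{2/3}\epsilon^{-5/3})$ (Theorem 4). The lower bound holds for quadratics whose Hessian is known in advance.

These are results on oracle complexity. The upper bounds in Theorems 1 and 4 solve nonconvex subproblems globally, and we do not claim polynomial running time for them. The method in Theorem 3 needs only polynomially many coordinate and eigenvector steps.

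Section 2 gives the definitions and the algorithm. Section 3 proves a sufficient and a necessary condition for stationarity. Sections 4 and 5 contain the upper and lower bounds for exact derivatives, and Section 6 treats inexact and sampled derivatives.

### 1.1 Notations

We write $g=\nabla f$ and $H=\nabla^2f$. The $i$-th component of $x$ is $x^i$, the $i$-th unit vector is $e_i$, and $\mathbf 1$ is the vector of ones. Norms are Euclidean or the induced operator norms. The closed ball is $B(x,r)$, the smallest eigenvalue is $\lambda_1$, and $t_+=\max\{t,0\}$.

For $z\in\mathcal F$, the free indices form the set $\mathcal I(z)=\{i:l^i<z^i<u^i\}$. The projected gradient $\nabla_{\mathcal F}\psi(z)$ is obtained from $\nabla\psi(z)$ by setting to zero the positive components with $z^i=l^i$ and the negative components with $z^i=u^i$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

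## 2. Development of the algorithm

We first recall the objects used in [7, 8, 19].

**Definition 1.** For $x\in\mathcal F$, the *selected bound* of index $i$ is $l^i$ if $g^i(x)\ge0$, and $u^i$ if $g^i(x)<0$. If it is finite, let $|v^i(x)|$ be its distance from $x^i$, and let $\overline C_{ii}(x)=|g^i(x)|$. Otherwise let $|v^i(x)|=1$ and $\overline C_{ii}(x)=0$. With $\overline C$ diagonal and $D^{-1}=\operatorname{diag}(|v|^{1/2})$, put

$$
\overline g=D^{-1}g,\qquad \overline B=D^{-1}HD^{-1}+\overline C .
$$

**Definition 2.** A point $x\in\mathcal F$ is an *$\epsilon$-SOSP* if $\|\overline g(x)\|\le\epsilon$ and $\lambda_1(\overline B(x))\ge-\sqrt\epsilon$.

This is Definition 2 of [19] with its unspecified constants set to one. Other absolute constants affect only the constants in our results. We make the following assumptions.

**(A1)** $f$ is twice continuously differentiable near $\mathcal F$, and $\|H(x)-H(y)\|\le\|x-y\|$ on $\mathcal F$.

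**(A2)** The starting point $x_0\in\mathcal F$ satisfies $f(x_0)-\inf_{\mathcal F}f\le\Delta_f$.

**(A3)** $u^i-l^i\ge1$ for every $i$.

The Lipschitz constant in (A1) is a normalisation, since multiplying $f$ by a positive number multiplies $\overline g$ and $\overline B$ by that number.

The class $\mathcal P_n$ consists of the problems with $\mathcal F=[0,1]^n$ and $x_0=\mathbf 1/(2n)$ that satisfy (A1), (A2) with $\Delta_f=1$, and $\|H\|\le1$ on $\mathcal F$. An algorithm *solves* $\mathcal P_n$ if, for every member, it returns an $\epsilon$-SOSP with probability at least $2/3$. It may query any points of $\mathcal F$.

The main difficulty is to give every active partial derivative the correct sign, since Definition 1 allows no tolerance on signs. We therefore create a margin $\eta$, and then reduce the model error below it. For $\epsilon\in(0,1]$, choose

$$
r_0=\frac{\sqrt\epsilon}{64},\qquad 0<\eta\le2^{-12}\eta_*,\qquad \rho=\frac{\eta}{r_0}.
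$$

These choices give

$$
\eta\le r_0^2,\qquad \rho\le\frac1{64},\qquad \sqrt{n\rho}\,\eta\le r_0^2 . \tag{2}
$$

Omitting terms with infinite bounds, define

$$
\Phi(x)=\frac{r_0}{2}\sum_{i=1}^n\Big[(l^i+\rho-x^i)_+^2+(x^i-u^i+\rho)_+^2\Big].
$$

By (A3), at most one term is nonzero for each $i$. Hence $\nabla\Phi$ is $r_0$-Lipschitz, and on $\mathcal F$

$$
0\le\Phi\le\frac{n\eta^2}{2r_0},\qquad |\partial_i\Phi|\le\eta. \tag{3}
$$

Moreover, $\partial_i\Phi=-\eta$ when $x^i=l^i$, and $\partial_i\Phi=\eta$ when $x^i=u^i$.

**Definition 3.** An *$r$-model at $x$* is a quadratic $m(y)=\tilde g^T(y-x)+\frac12(y-x)^T\tilde H(y-x)$, with $\tilde H$ symmetric, such that

$$
\|\tilde g-g(x)\|\le r^2/4,\qquad\|\tilde H-H(x)\|\le r/4 .
$$

Given such a model and a point $z\in\mathcal F$, put $M=1+\|\tilde g\|+\|\tilde H\|$ and $\tau=r^4/M^2$. We denote by $\hat z$ the point obtained by moving each component of $z$ that lies on a bound inwards by $\tau/\sqrt n$.

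Descending at accuracy $\eta$ from the start would give a bound of order $\eta^{-3/2}$, which is polynomial in $n$. Instead, we descend at accuracy $\epsilon$ and then add proximal terms that confine the iterates to rapidly shrinking balls. Accumulating quadratic perturbations in this way is the device behind the Borwein–Preiss variational principle [5]. It is also related to recursive regularisation [1].

Choose radii $r_1,\dots,r_K>0$ with

$$
r_k\le\frac{r_{k-1}}2,\qquad\sum_{k=1}^K\frac{r_{k-1}^2}{r_k}\le8r_0,\qquad r_K^2\le\frac\eta4 . \tag{4}
$$

Set $\delta_0=8r_0$ and $\delta_k=5r_{k-1}^2/r_k$, so that $\sum_{k=0}^K\delta_k\le48r_0$. Given an $r_k$-model $m_k$ at $y_k$, the subproblem of level $k$ is

$$
y_{k+1}\in\underset{y\in\mathcal F\cap B(y_k,r_k)}{\arg\min}\ \psi_k(y),\qquad
\psi_k(y):=m_k(y)+\Phi(y)+\sum_{j=0}^k\frac{\delta_j}2\|y-y_j\|^2 . \tag{5}
$$

**Algorithm 1.**

1. Set $y_0=x_0$.
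2. Form an $r_0$-model at $y_0$ and compute $y_1$ from (5). If $\|y_1-y_0\|>r_0/2$, replace $y_0$ by $y_1$ and repeat this step.
3. For $k=1,\dots,K$, form an $r_k$-model at $y_k$ and compute $y_{k+1}$ from (5).
4. Return $\hat z$, formed from $z=y_{K+1}$ and the last model.

## 3. Preliminary Results

**Lemma 1.** *Suppose that (A1) holds and that $m$ is an $r$-model at $x\in\mathcal F$. For all $y,y'\in\mathcal F\cap B(x,r)$,*

$$
\|\nabla m(y)-g(y)\|\le r^2,\qquad\|\tilde H-H(y)\|\le2r,
$$

$$
|(f-m)(y)-(f-m)(y')|\le r^2\|y-y'\| .
$$

*Proof.* Taylor's theorem bounds the gradient error by $r^2/4+r^2/4+r^2/2$. The Hessian error is at most $r/4+r$. Integrating the gradient error along the segment from $y'$ to $y$ gives the last inequality. ∎

The next lemma turns a stationary point of the perturbed model into a Coleman–Li point of $f$.

**Lemma 2 (Sufficient condition).** *Suppose that (A1) and (A3) hold. Let $r^2\le\eta/4$, let $m$ be an $r$-model at $x\in\mathcal F$, and let $z\in\mathcal F\cap B(x,r/2)$. Let $P=\sum_j\frac{\delta_j}2\|\cdot-y_j\|^2$ have centres $y_j\in\mathcal F\cap B(z,r_0)$ and nonnegative weights of total at most $48r_0$. Put $\psi=m+\Phi+P$ and $\mathcal I=\mathcal I(z)$. If*

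$$
\|\nabla_{\mathcal F}\psi(z)\|\le r^2\qquad\text{and}\qquad\tilde H_{\mathcal I\mathcal I}\succeq-49r_0I, \tag{6}
$$

*then $\hat z$ is strictly feasible and, with $\gamma=\max\{1,\|D^{-1}(\hat z)\|\}$,*

$$
\|\overline g(\hat z)\|\le\gamma\epsilon,\qquad\lambda_1(\overline B(\hat z))\ge-\gamma^2\sqrt\epsilon . \tag{7}
$$

*On the unit cube $\gamma=1$, so $\hat z$ is an $\epsilon$-SOSP.*

*Proof.* Since $\|\hat z-z\|\le\tau\le r/2$, the point $\hat z$ is strictly feasible and lies in $B(x,r)$. In this proof $g$, $H$ and $v$ are evaluated at $\hat z$. Lemma 1 gives $\|g\|\le M$, $\|H\|\le M$ and

$$
\|g-\nabla m(z)\|\le r^2+M\tau\le2r^2 .
$$

Let $\nu=\nabla\psi(z)-\nabla_{\mathcal F}\psi(z)$. By (6),

$$
g=\nu-\nabla\Phi(z)-\nabla P(z)+\xi,\qquad\|\xi\|\le3r^2<\eta. \tag{8}
$$

*Active indices.* If $z^i=l^i$, then $\nu^i\ge0$ and $\partial_i\Phi(z)=-\eta$. Also $\partial_iP(z)\le0$, because all centres are feasible. Thus (8) gives $g^i>0$. In the same way, $g^i<0$ if $z^i=u^i$. Consequently $|v^i|\le\tau$ for every $i\notin\mathcal I$.

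*Free indices.* Put $\zeta=\xi-\nabla P(z)$, so that $\|\zeta\|\le49r_0^2$. For $i\in\mathcal I$ we have $g^i+\partial_i\Phi(z)=\zeta^i$. If $g^i\,\partial_i\Phi(z)\ge0$, then $|g^i|\le|\zeta^i|$. Otherwise $z^i$ is within $\rho$ of a bound, and the sign of $g^i$ selects that bound. Then $|v^i|\le\rho$ and $|g^i|\le\eta+|\zeta^i|$. In both cases,

$$
|v^i|^{1/2}|g^i|\le\sqrt\rho\,\eta+\gamma|\zeta^i| .
$$

Combining the two groups of indices and using (2), we obtain

$$
\|\overline g\|\le\sqrt\tau M+\sqrt{n\rho}\,\eta+49\gamma r_0^2\le51\gamma r_0^2\le\gamma\epsilon .
$$

*Curvature.* Write $D^{-1}=S+E$, where $S$ contains the diagonal entries indexed by $\mathcal I$. Then $\|S\|\le\gamma$ and $\|E\|\le\sqrt\tau$. By (6) and Lemma 1, $SHS\succeq-51\gamma^2r_0I$. Furthermore,

$$
\|D^{-1}HD^{-1}-SHS\|\le(2\gamma\sqrt\tau+\tau)M\le3\gamma r^2\le\gamma^2r_0 .
$$

Since $\overline C\succeq0$, we conclude that $\lambda_1(\overline B)\ge-52\gamma^2r_0\ge-\gamma^2\sqrt\epsilon$. ∎

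The dimension enters our lower bounds through the following observation. Two negative partial derivatives, however small, can expose negative curvature that would otherwise be scaled away.

**Lemma 3 (Necessary condition).** *Let $\mathcal F=[0,1]^n$, $\epsilon<1/4$, $i\ne j$ and $d=e_i-e_j$. A point $x\in\mathcal F$ is not an $\epsilon$-SOSP if*

$$
x^i,x^j\le\tfrac12,\qquad g^i(x),g^j(x)<0,\qquad d^TH(x)d\le-8\sqrt\epsilon .
$$

*Proof.* Here $|v^i|,|v^j|\ge1/2$. If $\|\overline g\|\le\epsilon$, then $|g^i|,|g^j|\le2\epsilon$. The vector $s=|v^i|^{-1/2}e_i-|v^j|^{-1/2}e_j$ satisfies $D^{-1}s=d$ and $\|s\|^2\le4$. Hence

$$
s^T\overline Bs\le-8\sqrt\epsilon+8\epsilon<-4\sqrt\epsilon\le-\sqrt\epsilon\,\|s\|^2 .
$$

Thus the second condition in Definition 2 fails. ∎

## 4. Global convergence

Assumptions (A1)–(A3) hold throughout this section. Large steps decrease $f+\Phi$, and after the first small step every later step is small.

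### 4.1 Analysis of large steps

**Lemma 4.** *Let $r\le r_0$, let $m$ be an $r$-model at $x\in\mathcal F$, and put $\psi=m+\Phi+4r_0\|\cdot-x\|^2$. If $y\in\mathcal F$ satisfies $r/2<\|y-x\|\le r$ and $\psi(y)\le\psi(x)$, then*

$$
(f+\Phi)(y)\le(f+\Phi)(x)-\tfrac12r_0r^2 .
$$

*A sequence of such steps starting from $x_0$ has length at most*

$$
\frac{2\Delta_f+n\eta^2/r_0}{r_0r^2}. \tag{9}
$$

*Proof.* Let $s=\|y-x\|$. By Lemma 1,

$$
(f+\Phi)(y)-(f+\Phi)(x)\le r^2s-4r_0s^2\le-r_0rs\le-\tfrac12r_0r^2 .
$$

The count follows from (A2) and (3). ∎

### 4.2 Analysis of small steps

**Lemma 5.** *Once Step 2 of Algorithm 1 has ended, $\|y_{k+1}-y_k\|\le r_k/2$ for $k=0,\dots,K$. The returned point is strictly feasible and satisfies (7).*

*Proof.* The case $k=0$ is the stopping rule of Step 2. Suppose that the claim holds for $k-1$. By (4),

$$
B(y_k,r_k)\subset B(y_{k-1},r_{k-1}). \tag{10}
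$$

Both $y_k$ and $y_{k+1}$ are therefore feasible at levels $k-1$ and $k$. Optimality gives

$$
\psi_{k-1}(y_k)\le\psi_{k-1}(y_{k+1}),\qquad\psi_k(y_{k+1})\le\psi_k(y_k).
$$

Add these inequalities, put $s=\|y_{k+1}-y_k\|$, and apply Lemma 1 to both models:

$$
\frac{\delta_k}2s^2\le(m_{k-1}-m_k)(y_{k+1})-(m_{k-1}-m_k)(y_k)\le(r_{k-1}^2+r_k^2)s\le\frac54r_{k-1}^2s .
$$

The choice of $\delta_k$ yields $s\le r_k/2$, which completes the induction.

In particular, the ball constraint is inactive at $z=y_{K+1}$. Thus $z$ is a local minimiser of $\psi_K$ on $\mathcal F$, and $\nabla_{\mathcal F}\psi_K(z)=0$. The gradient of $\psi_K-m_K$ is $49r_0$-Lipschitz. For a unit vector $d$ supported on $\mathcal I(z)$ and small $t$, it follows that

$$
0\le\psi_K(z+td)-\psi_K(z)\le\frac{t^2}2\big(d^T\tilde Hd+49r_0\big),
$$

where $\tilde H$ is the Hessian of $m_K$. This proves (6). Finally, (10) gives $\|z-y_j\|\le r_0$ for all $j$, so Lemma 2 applies. ∎

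### 4.3 The evaluation bound

**Theorem 1.** *Suppose that (A1)–(A3) hold, $n\ge4$ and $\epsilon\in(0,1]$. Run Algorithm 1 with exact derivatives and*

$$
\eta=r_0^2/\sqrt n,\qquad r_k=2^{1-k-2^k}r_0,\qquad K=\lceil\log_2\log_2n\rceil .
$$

*It returns a strictly feasible point satisfying (7) after at most*

$$
\log_2\log_2n+2^{19}\Delta_f\,\epsilon^{-3/2}+3
$$

*evaluations of $(g,H)$. On the unit cube, this point is an $\epsilon$-SOSP.*

*Proof.* We have $\eta=2^{-12}\epsilon/\sqrt n\le2^{-12}\eta_*$. The radii satisfy (4), because $r_k\le r_{k-1}/2$, $r_{k-1}^2/r_k=2^{3-k}r_0$, and $r_K^2\le r_0^2n^{-2}\le\eta/4$.

By (9) with $r=r_0$, Step 2 takes at most $2^{19}\Delta_f\epsilon^{-3/2}+1$ large steps. One further evaluation ends Step 2, and Step 3 uses $K$ evaluations. Lemma 5 gives the conclusion. ∎

## 5. The lower bound for exact derivatives

From now on $\epsilon\le\epsilon_0$, where $\epsilon_0\le2^{-10}$ is a sufficiently small absolute constant. In this section $n\ge\epsilon^{-18}$.

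We hide a chain of variables so that each evaluation reveals only one new link, following the approach of Carmon et al. [6]. The first part of the chain has constant scale and is enforced by the gradient test. In the second part, the scale is squared at each link. Its gradients soon become far smaller than $\epsilon$, but Lemma 3 still forces the algorithm to follow it. A doubly logarithmic lower bound in the accuracy, for strongly convex problems, appears in [3].

### 5.1 Construction of the hard problems

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Put

$$
\Gamma(t)=\int_0^t\big(1-\Psi(s/2)\big)\,ds .
$$

Then $\Gamma$ is nondecreasing, $\Gamma(t)=t$ for $t\le1$, and $0\le\Gamma\le2$ on $[0,\infty)$.

Let $\kappa\in(0,1/8]$ be an absolute constant, to be fixed in Lemma 6 before $\epsilon_0$ is chosen. Define

$$
\alpha_0=2\sqrt{\epsilon/\kappa},\qquad T_1=\lfloor\alpha_0^{-3}\rfloor,\qquad T_2=\Big\lfloor\log_2\frac{\log_2n}{18\log_2(1/\epsilon)}\Big\rfloor,\qquad T=T_1+T_2 .
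$$

Set $\alpha_k=\alpha_0$ for $k\le T_1$, and $\alpha_k=\kappa\alpha_{k-1}^2$ for $T_1<k\le T$. For small $\epsilon_0$ we have $\alpha_0\le1/2$ and $\kappa\alpha_0\ge\epsilon$, and

$$
\sum_{k=1}^T\alpha_{k-1}^3\le2,\qquad T\le n^{1/9},\qquad\alpha_T\ge(\kappa\alpha_0)^{2^{T_2}}\ge n^{-1/18}. \tag{11}
$$

With the convention $w_0=\alpha_0$, define

$$
h(w_1,\dots,w_T)=\sum_{k=1}^T\alpha_{k-1}^3\,\Psi\Big(\frac{w_{k-1}}{\alpha_{k-1}}\Big)\,\Gamma\Big(\frac{w_k}{\alpha_{k-1}}\Big). \tag{12}
$$

For $w\ge0$, every summand is nonnegative and nondecreasing in each variable, and $h\le4$.

Group the components of $x$ into $p=\lfloor n/3\rfloor$ triples $(a_j,b_j,c_j)$, leaving at most two components over. For an injection $\pi:\{1,\dots,T\}\to\{1,\dots,p\}$, let

$$
w_k(x)=c_{\pi(k)}\quad(1\le k\le T_1),\qquad w_k(x)=a_{\pi(k)}+b_{\pi(k)}\quad(T_1<k\le T).
$$

Finally, with $R=4n^{2/3}$ and $\theta(x)=1-\Psi(\mathbf 1^Tx/R)$, put

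$$
f_\pi(x)=\frac\epsilon2\|x\|^2+\frac14\sum_{j=1}^pa_jb_j-\kappa\,\theta(x)\,h(w(x)).
$$

The factor $\theta$ prevents an algorithm from uncovering the chain by making all variables large at once.

**Lemma 6.** *For a sufficiently small absolute constant $\kappa$, every $f_\pi$ belongs to $\mathcal P_n$.*

*Proof.* For $0\le q\le3$ and $w\ge0$, the $q$-th derivative of the $k$-th summand in (12) has norm at most $C\alpha_{k-1}^{3-q}$, where $C$ depends only on $\Psi$. Let $d\in\mathbf R^T$ be a unit vector, and put $s_k=\|(d^{k-1},d^k)\|$ with $d^0=0$. Then $\sum_ks_k^3\le\sum_ks_k^2\le2$. Hölder's inequality and (11) give

$$
|\nabla^qh(w)[d,\dots,d]|\le C\sum_k\alpha_{k-1}^{3-q}s_k^q\le2C .
$$

The linear maps $x\mapsto w(x)$ and $x\mapsto\mathbf 1^Tx/R$ have norms at most $\sqrt2$ and $1$. By the product rule, the second and third derivatives of $\theta\cdot(h\circ w)$ are bounded on the cube by an absolute constant $C'$.

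Take $\kappa=\min\{1/8,1/(2C')\}$. Then (A1) holds and $\|H\|\le\epsilon+1/4+1/2\le1$. Also $f_\pi(x_0)\le\|x_0\|^2/2\le1/2$ and $f_\pi\ge-4\kappa\ge-1/2$ on the cube, which gives (A2). ∎

**Lemma 7.** *Every $\epsilon$-SOSP $x$ of $f_\pi$ satisfies $\mathbf 1^Tx\le R/2$ and $w_T(x)\ge\alpha_T$.*

*Proof.* Let $J$ be the set of components that do not occur in $w(x)$. Since $\partial_i\theta\le0$ and $h\ge0$, we have $g^i\ge\epsilon x^i\ge0$ for $i\in J$. Thus $|v^i|=x^i$ for these indices, and $\|\overline g\|\le\epsilon$ implies $\sum_{i\in J}(x^i)^3\le1$. By Hölder's inequality,

$$
\mathbf 1^Tx\le n^{2/3}+2T\le R/2 .
$$

In particular, $\theta(x)=1$ and all derivatives of $\theta$ vanish at $x$.

Suppose that $w_k<\alpha_k$ for some $k\ge1$, and take the first such index. Then $w_{k-1}\ge\alpha_{k-1}$ and $w_k<\alpha_{k-1}$. Hence $\partial h/\partial w_k\ge\alpha_{k-1}^2$. Write $(a,b,c)$ for the triple with index $\pi(k)$.

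*Case 1 ($k\le T_1$).* Here $c<1/2$ and

$$
\partial_cf_\pi\le\epsilon-\kappa\alpha_0^2=-3\epsilon .
$$

The upper bound is selected, so $\|\overline g\|\ge3\epsilon/\sqrt2$. This is a contradiction.

*Case 2 ($k>T_1$).* Here $a,b<1/2$ and

$$
\partial_af_\pi\le\epsilon a+\tfrac14b-\kappa\alpha_{k-1}^2\le w_k-\alpha_k<0 .
$$

Likewise $\partial_bf_\pi<0$. Let $d$ be the difference of the unit vectors of $a$ and $b$. Both $w$ and $\theta$ are constant along $d$, so $d^THd=2\epsilon-1/2\le-8\sqrt\epsilon$. This contradicts Lemma 3. ∎

### 5.2 The matching bound

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-18}$, every randomised algorithm that solves $\mathcal P_n$ needs at least*

$$
\log_2\log_2n+c_0\,\epsilon^{-3/2}
$$

*evaluations in the worst case. This holds even if an evaluation returns the value and all derivatives of $f$. By Theorem 1, the optimal number of evaluations is $\log_2\log_2n+\Theta(\epsilon^{-3/2})$.*

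*Proof.* Consider an algorithm making at most $T-1$ evaluations. By adding unused queries, we may assume that it makes exactly $T-1$, and we count its output as a $T$-th point. Fix its random seed and choose $\pi$ uniformly.

Let $f_{\pi,t}$ be obtained from $f_\pi$ by keeping only the first $t$ summands of (12). Simulate the algorithm by answering its $t$-th query with $f_{\pi,t}$, extending its rules arbitrarily to inconsistent answers. This produces points $z_1,\dots,z_T$ in the cube, where $z_t$ depends only on $\pi(1),\dots,\pi(t-1)$.

Let $\mathcal E$ be the event that, for some $t\le k\le T$,

$$
\mathbf 1^Tz_t\le R\qquad\text{and}\qquad w_k(z_t)\ge\alpha_T/2 .
$$

If $\mathbf 1^Tz_t\le R$, at most $2R/\alpha_T$ triples of $z_t$ have sum at least $\alpha_T/2$. Conditional on $\pi(1),\dots,\pi(t-1)$, the index $\pi(k)$ is uniform among at least $p-T\ge n/4$ triples. By (11),

$$
\Pr(\mathcal E)\le T^2\cdot\frac{2R}{\alpha_T}\cdot\frac4n\le32n^{-1/18}\le32\epsilon .
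$$

Suppose that $\mathcal E$ does not occur. For each $t$, either $\theta$ vanishes near $z_t$, or $w_k(z_t)<\alpha_k/2$ for all $k\ge t$. In the second case, every summand of (12) with index greater than $t$ vanishes near $z_t$. In both cases $f_\pi=f_{\pi,t}$ near $z_t$. By induction, the simulated run is the true run on $f_\pi$.

Outside $\mathcal E$, the output also satisfies $\mathbf 1^Tz_T>R$ or $w_T(z_T)<\alpha_T/2$. By Lemma 7, it is not an $\epsilon$-SOSP. Averaging over the seed, we find a $\pi$ for which the success probability is at most $32\epsilon<2/3$.

At least $T$ evaluations are therefore necessary, and

$$
T\ge\log_2\log_2n+\frac{\kappa^{3/2}}8\epsilon^{-3/2}-\log_2\big(18\log_2(1/\epsilon)\big)-2 .
$$

For small $\epsilon_0$, this gives the claim with $c_0=\kappa^{3/2}/16$. ∎

## 6. Inexact and sampled derivatives

With exact derivatives, high accuracy is cheap, and the dimension enters only through $\log\log n$. With errors, it enters polynomially. A positive margin protects a variable from a wrong sign, but contributes to $\|\overline g\|$. The following lemma shows that, for some problems, most variables cannot have a margin larger than order $\eta_*$.

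Assume $n\ge\epsilon^{-1/2}$, so that $\eta_*=\epsilon^{5/6}n^{-1/3}$. Group the components into $p=\lfloor n/2\rfloor$ pairs $(a_j,b_j)$, and define

$$
Q(x)=2\sqrt\epsilon\sum_{k=1}^p(a_k^2+4a_kb_k+b_k^2),\qquad f_j(x)=Q(x)-\beta(a_j+b_j),\qquad\beta=16\eta_* . \tag{13}
$$

**Lemma 8.** *Each $f_j$ belongs to $\mathcal P_n$. No point is an $\epsilon$-SOSP for more than $p/10$ of these functions.*

*Proof.* The Hessian is constant, with norm $12\sqrt\epsilon\le1$. Also $f_j(x_0)\le1/2$ and $f_j\ge-2\beta\ge-1/2$ on the cube. Thus $f_j\in\mathcal P_n$.

Put $t=\beta/(8\sqrt\epsilon)=2(\epsilon/n)^{1/3}\le1/2$. Call a pair *large* if $a_k+b_k\ge t$. Both partial derivatives of $Q$ in pair $k$ lie between $4\sqrt\epsilon(a_k+b_k)$ and $8\sqrt\epsilon(a_k+b_k)$.

Let $x$ be an $\epsilon$-SOSP of $f_j$. If pair $j$ were not large, both partial derivatives of $f_j$ in that pair would be negative. The difference $d$ of its two unit vectors satisfies $d^THd=-8\sqrt\epsilon$, contradicting Lemma 3. So pair $j$ is large.

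In every other pair the lower bounds are selected. Each other large pair therefore contributes at least

$$
16\epsilon(a_k+b_k)^3\ge16\epsilon t^3=128\epsilon^2/n
$$

to $\|\overline g\|^2$. Hence $x$ has at most $1+n/128$ large pairs, and it can be an $\epsilon$-SOSP only for the corresponding functions. Since $p\ge16$ and $n\le3p$, this number is less than $p/10$. ∎

### 6.1 The tolerable gradient error

An *$\omega$-inexact oracle* returns the exact Hessian and an arbitrary vector $\tilde g$ with $\|\tilde g-g(x)\|\le\omega$. It does not return function values.

**Theorem 3.** *Let $\epsilon\le\epsilon_0$ and $n\ge1$.*

1. *If $\omega\le2^{-16}\eta_*$, a deterministic algorithm solves $\mathcal P_n$ for every $\omega$-inexact oracle. Its number of evaluations, coordinate steps and eigenvector steps is polynomial in $n$ and $1/\epsilon$.*
2. *If $\omega\ge23\eta_*$, no algorithm solves $\mathcal P_n$ for every $\omega$-inexact oracle, however many evaluations it makes.*

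*Proof.* (1) Take $\eta=2^{-12}\eta_*$ and $r=\sqrt\eta/2$. Every oracle answer then defines an $r$-model. At the current point $x$, initially $x_0$, form $\psi=m+\Phi+4r_0\|\cdot-x\|^2$. Its gradient is $2$-Lipschitz.

We decrease $\psi$ by a procedure in which each step either makes a fixed decrease or reaches a new bound, as in [15]. Put $\bar t=r^2/(2\sqrt n)$ and start from $z=x$. While $\|z-x\|\le r/2$ and (6) fails, choose a unit direction $d$ as follows.

- If the first inequality in (6) fails, take a feasible signed coordinate direction with $\nabla\psi(z)^Td\le-2\bar t$.
- Otherwise take a leftmost eigenvector of $\tilde H_{\mathcal I\mathcal I}$, extended by zeros and signed so that $\nabla\psi(z)^Td\le0$.

Move along $d$ by the largest feasible step $t\le\bar t$. The decrease in $\psi$ is at least $2\bar tt-t^2$ in the first case and at least $20r_0t^2$ in the second. In both cases it is at least $r_0t^2$.

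A step with $t<\bar t$ reduces the number of free indices, because a component cannot travel from one bound to the other. Among any $n+1$ consecutive steps, one therefore decreases $\psi$ by at least $r_0\bar t^{\,2}$. All points stay in $B(x,r)$. Provided $(f+\Phi)(x)\le(f+\Phi)(x_0)$, Lemma 1, (A2) and (3) bound the total decrease in $\psi$ by $n+2$. The procedure thus stops after polynomially many steps.

If it stops with $\|z-x\|>r/2$, replace $x$ by $z$ and form a new model. By Lemma 4, this decreases $f+\Phi$ and happens at most polynomially many times. Otherwise (6) holds, and $\hat z$ is an $\epsilon$-SOSP by Lemma 2.

(2) Suppose first that $n\ge\epsilon^{-1/2}$. Since $\|\nabla f_j-\nabla Q\|=\sqrt2\beta\le23\eta_*$, the oracle may answer with the derivatives of $Q$ for every $j$. The output is then independent of $j$. By Lemma 8, its success probability is at most $1/10$ for some $j$.

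If $n<\epsilon^{-1/2}$, then $\eta_*=\epsilon$, and the oracle may return zero for both functions $\pm2\epsilon x^1$. Their $\epsilon$-SOSPs satisfy $x^1\le1/4$ and $x^1\ge3/4$, respectively. For one of them the success probability is at most $1/2$. ∎

### 6.2 The sample complexity

A *sample* at $x$ returns unbiased estimates $\hat g$ of $g(x)$ and $\hat H=\hat H^T$ of $H(x)$, using fresh randomness, with

$$
\mathbf E\|\hat g-g(x)\|^2\le\sigma^2,\qquad\|\hat H-H(x)\|\le\sigma\quad\text{almost surely}.
$$

This is the noise model used for unconstrained second-order points in [2].

**Theorem 4.** *Let $\epsilon\le\epsilon_0$, $\sigma\ge1$ and $n\ge\epsilon^{-3}$. The optimal worst-case number of samples for solving $\mathcal P_n$ is*

$$
\Theta\big(\sigma^2n^{2/3}\epsilon^{-5/3}\big).
$$

*The lower bound already holds for $n\ge\epsilon^{-1/2}$ and for quadratics with a known Hessian.*

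*Proof.* The claimed order is $\sigma^2/\eta_*^2$.

*Lower bound.* Use the functions (13), and let $q=2\beta^2/\sigma^2\le1$. For $f_j$, return the exact Hessian and

$$
\hat g=\nabla Q(x)-\chi\,\frac\beta q\,\nabla(a_j+b_j),
$$

where $\chi$ is a Bernoulli variable with mean $q$. This estimate is unbiased, with variance $2\beta^2(1-q)/q\le\sigma^2$.

Suppose that at most $1/(5q)$ samples are drawn. With probability at least $4/5$, the run agrees with the run in which every $\chi$ is zero. The latter run is independent of $j$. By Lemma 8, the success probability averaged over $j$ is at most $1/5+1/10<2/3$. More than $1/(5q)=\sigma^2/(2560\eta_*^2)$ samples are therefore necessary.

*Upper bound.* We first show that, for $r\le1$ and $\varphi\le1/2$, an $r$-model can be formed with failure probability at most $\varphi$ from

$$
O\big(\sigma^2r^{-4}\log(1/\varphi)+\sigma^2r^{-2}\log(n/\varphi)\big) \tag{14}
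$$

samples.

For the gradient we use the median device of [16]. Form $O(\log(1/\varphi))$ independent averages of $O(\sigma^2r^{-4})$ samples each. By Chebyshev's inequality, each is within $r^2/12$ of $g(x)$ with probability at least $3/4$. By Hoeffding's inequality [12], more than half are this close with probability at least $1-\varphi/2$. On that event, some average lies within $r^2/6$ of more than half of the averages, and any such average is within $r^2/4$ of $g(x)$.

For the Hessian we use the matrix Hoeffding inequality [22, Theorem 1.3]. It shows that the average of $N$ samples has error at least $t$ with probability at most $2n\exp(-Nt^2/(8\sigma^2))$. Taking $t=r/4$ proves (14).

Now run Algorithm 1 with $\eta=2^{-12}\eta_*$ and $r_k=2^{-k}r_0$. Let $K$ be the first index with $r_K^2\le\eta/4$. Then (4) holds and $r_K^2>\eta/16$. If all models are valid, (9) shows that Step 2 uses at most

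$$
N_0=O\big(\epsilon^{-3/2}+n^{1/3}\epsilon^{-1/3}\big)
$$

models. We abort the run if it asks for more.

Allow failure probability $1/(6N_0)$ for each model in Step 2, and $2^{k-K}/12$ at level $k$ of Step 3. All models are then valid with probability at least $2/3$, and Lemma 5 gives an $\epsilon$-SOSP.

By (14), Step 2 uses $O(\sigma^2N_0\epsilon^{-2}\log n)$ samples. Since $n\ge\epsilon^{-3}$, the ratio of this number to $\sigma^2/\eta_*^2$ is

$$
O\big((\epsilon^{-11/6}n^{-2/3}+\epsilon^{-2/3}n^{-1/3})\log n\big)=O(n^{-1/18}\log n)=O(1).
$$

Writing $j=K-k$, the number of samples in Step 3 is

$$
O\Big(\sigma^2\sum_{j\ge0}\big[16^{-j}(j+1)\eta^{-2}+4^{-j}(j+\log n)\eta^{-1}\big]\Big)=O(\sigma^2\eta^{-2}),
$$

because $\eta^{-1}\ge n^{1/3}$. This completes the proof. ∎

For $n\ge23^3\epsilon^{-1/2}$, the origin satisfies $\|\overline g\|\le\epsilon$ for every function in (13). It also passes every curvature test scaled by the distance to the boundary, since that scaling vanishes there. On these problems, the polynomial cost in Theorem 4 is thus due entirely to the use of gradient signs in the curvature test.

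## 7. Conclusion

We have determined how the dimension enters the oracle complexity of Coleman–Li second-order stationarity. The test requires the gradient to be resolved to accuracy of order $\min\{\epsilon,\epsilon^{5/6}n^{-1/3}\}$. With exact derivatives, this adds $\log_2\log_2n$ evaluations to the unconstrained rate. With sampled derivatives, it raises the dependence on the dimension from logarithmic factors to $n^{2/3}$. It remains open whether the bounds in Theorems 1 and 4 can be attained with polynomial work between oracle calls.
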